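\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sou}{\mathsf{S}}
\newcommand{\rl}{\mathrm{r}}
\newcommand{\Reer}{\mathcal{R}_2}

\begin{document}

\title{An Elementary Proof of the Half-Bit Gap for the Gaussian
Two-way Relay Channel with Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the real Gaussian two-way relay channel without a direct link,
in which each source also has a private message for the relay. For the
protocol with one multiple access channel (MAC) phase and one broadcast
channel (BC) phase of equal length, Ho, Gowda and Sun gave an achievable
region within half a bit per rate of the capacity region. We give a short
proof of their theorem, for all powers and channel gains, in which the only
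coding theorem assumed is the textbook converse for the Gaussian MAC. Nested
lattice codes are replaced by the integer multiples of one random point on a
torus, and the gap is read off from one identity. The proof also shows that
only the two exchange rates need to be reduced, and that the gap is attained
without time sharing.
\end{abstract}

\section{Introduction}

When two sources $\sou_1,\sou_2$ exchange messages through a relay, it is
enough for the relay to learn a sum of the messages, since each source can
remove its own part. On Gaussian links this is usually done with lattice
codes \cite{Wilson,NazerGastpar}, which come within half a bit of capacity
\cite{Nam}. Ho, Gowda and Sun \cite{Ho} added a private message from each
source to the relay. Their main theorem is that the rate region $\Reer$ of
their equal-exchange-rate with bit relabeling (EER-BR) scheme is within half
a bit, in each of the four rates, of the capacity region of the two-phase
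protocol.

The proof in \cite{Ho} derives an outer bound from three chains of entropy
inequalities, time shares two codes, and compares the resulting bounds one by
one. Its hardest ingredient is imported: the relay decodes a sum at the rate
found in \cite{Wilson}, using the nested lattices of \cite{ErezZamir}.
Simpler existence proofs for suitable nested lattices have since appeared
\cite{OrdentlichErez,Qi}. The same rate can also be reached through the
Minkowski--Hlawka theorem and minimum angle decoding \cite{Wilson}, or
through nested linear codes, joint typicality and discretization \cite{Lim}.

In this paper, we prove the theorem without these tools, in three steps.
First, a relay that is told one exchange message can simulate the source that
decodes the other. This reduces the outer bound to the converse for the
ordinary multiple access channel (MAC). Second, we use codewords of the form
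$tG+\Theta_i$, where $t$ is an integer and $G,\Theta_i$ are random points on a
torus. The relay decodes the sum of the two integers, and the only algebra
needed is that a nonzero multiple of a uniform point is uniform. Third, such
a code of power $Q$ has rate $\frac12\log(\frac12+Q)$, while its interference
lowers each MAC constraint by at most $\frac12\log(1+2Q)$. These two
quantities differ by exactly half a bit. Hence it suffices to reduce the
exchange rates by half a bit, or to zero if they are smaller, and the private
rates can be kept.

Several ideas come from earlier work. The outer bound itself and bit
relabeling are from \cite{Ho}. Decoding two Gaussian codewords and then a
superimposed lattice sum appears in \cite{ZhongVu}. The robustness of
Gaussian codebooks to non-Gaussian noise is due to \cite{Lapidoth}, and our
broadcast channel (BC) phase is the side-information argument of
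\cite{Tuncel,Wu}. The torus code is a continuous, one-generator analogue of
the ensembles in \cite{Loeliger}. It uses dithering and receiver scaling as in
\cite{ErezZamir}, and it keeps only the words in a shaping set, as in
\cite{Wilson,Lim}. The conditioning that makes its codewords exactly uniform
on a ball is a counterpart of the dithered Gaussian sampling in
\cite{Campello}. We prove everything that we use from these works.

{\em Notations:}
Logarithms are binary and $x^+=\max\{x,0\}$. For $x\geq0$, put
$C(x)=\frac12\log(1+x)$ and $D(x)=\big(\frac12\log(\frac12+x)\big)^+$, so that
\begin{equation}\label{eqn:identity}
D(x)=\big(C(2x)-\tfrac12\big)^+.
\end{equation}
The letter $J$ ranges over the three nonempty subsets of $\{1,2\}$, and
$x_J=\sum_{i\in J}x_i$. We write w.h.p.\ for ``with probability tending to
one as $n\to\infty$.'' A random vector $X\in\mathbb{R}^n$ {\em has power} $p$
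if $\|X\|^2/n\to p$ in probability. Examples are a $\mathcal{N}(0,pI)$ vector
and a uniform point of the centered ball of radius $\sqrt{np}$. Powers add for
two independent vectors of which one is rotation invariant, because the cosine
of the angle between them has mean square $1/n$.

\section{System Model}\label{sec:system}

There are four independent uniform messages. Source $\sou_1$ holds $W_{12}$ for
$\sou_2$ and $W_{1\rl}$ for the relay. Source $\sou_2$ holds $W_{21}$ for
$\sou_1$ and $W_{2\rl}$ for the relay. Their rates form the tuple
$\mathbf{r}=(R_{12},R_{21},R_{1\rl},R_{2\rl})\in\mathbb{R}_+^4$.

\subsection{Two-Phase Protocol}

All signals lie in $\mathbb{R}^n$, and the noise vectors $Z,Z_1,Z_2$ are
independent $\mathcal{N}(0,I)$.

\underline{MAC phase:}
Source $\sou_i$ maps its two messages to $X_i$, where $\|X_i\|^2\leq nP_i$. We
number the sources so that $P_1\leq P_2$. The relay estimates
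$W_{1\rl},W_{2\rl}$ from
\begin{equation}\label{eqn:mac}
Y_\rl=X_1+X_2+Z.
\end{equation}

\underline{BC phase:}
The relay maps $Y_\rl$ to $X_\rl$, where $\|X_\rl\|^2\leq n$. Source $\sou_i$
estimates the message addressed to it from its own two messages and
\begin{equation}
Y_i=\sqrt{P_{\rl i}}\,X_\rl+Z_i.
\end{equation}

Let $P_{\mathrm e}$ be the probability that some estimate is wrong. We call
$\mathbf{r}$ {\em achievable} if there are codes whose rates tend to
$\mathbf{r}$ while $P_{\mathrm e}\to0$. The achievable tuples form a closed
set, the {\em capacity region} $\mathcal{C}$. Randomized codes give the same
region, since their random seeds can be fixed at favorable values.

\subsection{An Outer Bound for the Capacity Region}

As in \cite{Ho}, we count the surplus of the longer exchange message together
with the private message of its sender. Thus we associate with $\mathbf{r}$
the rates
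\begin{equation}\label{eqn:coords}
R_0=\min\{R_{12},R_{21}\},\qquad
a_1=R_{1\rl}+R_{12}-R_0,\qquad
a_2=R_{2\rl}+R_{21}-R_0.
\end{equation}
In these coordinates, the three MAC constraints in the outer bound of
\cite{Ho} take a single form.

\begin{theorem}\label{thm:outer}
Every $\mathbf{r}\in\mathcal{C}$ satisfies
\begin{gather}
R_{12}\leq C(P_{\rl2}),\qquad R_{21}\leq C(P_{\rl1}),\label{eqn:bc}\\
R_0+a_J\leq C(P_J)\quad\text{for all }J.\label{eqn:outer}
\end{gather}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:outer}.
\end{IEEEproof}

\section{Coding Schemes for the Two-Phase Protocol}\label{sec:schemes}

We use two random codes, one to decode individual messages and one to decode a
sum. In both lemmas the transmitted messages are fixed, probabilities are
over the code and the noise, and the error bounds do not depend on which
messages are sent. The decoder knows the code.

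\begin{lemma}[Gaussian code]\label{lem:gauss}
Let sender $i=1,2$ have at most $2^{na_i}$ codewords, all drawn independently
from $\mathcal{N}(0,p_iI)$. Suppose the sum of the two transmitted codewords
is received in additive noise that has power $\sigma^2>0$ and is independent
of the codebooks. If $a_J<C(p_J/\sigma^2)$ for every $J$ with $a_J>0$, then
both messages can be decoded w.h.p.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:gauss}.
\end{IEEEproof}

Taking $p_2=a_2=0$ gives the statement for a single sender.

\begin{lemma}[Torus code]\label{lem:torus}
Let $0<R_0<D(Q)$, and let each sender have at most $2^{nR_0}$ messages. There
is a random code that assigns to message $k$ of sender $i$ an integer label
$\tau_i(k)$ and a codeword $v_i(k)\in\mathbb{R}^n$, such that for any message
pair $(k_1,k_2)$:
\begin{enumerate}
\item[(a)] $V_1=v_1(k_1)$ and $V_2=v_2(k_2)$ are independent and uniform on
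the centered ball of radius $\sqrt{nQ}$;
\item[(b)] w.h.p., no other message of sender $i$ has the label
$\tau_i(k_i)$;
\item[(c)] $\tau_1(k_1)+\tau_2(k_2)$ can be decoded w.h.p.\ from $V_1+V_2+Z$,
where $Z\sim\mathcal{N}(0,I)$ is independent of the code.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:torus}.
\end{IEEEproof}

\subsection{Superposition Scheme}

Each source spends power $Q$ on the torus code and its remaining power on a
Gaussian code. Theorem~\ref{thm:super} gives the resulting rates.

\begin{theorem}\label{thm:super}
Let $0\leq Q\leq P_1$. A tuple $\mathbf{r}$ is achievable if it satisfies
\eqref{eqn:bc} and
\begin{equation}\label{eqn:inner}
R_0\leq D(Q),\qquad
a_J\leq C\left(\frac{P_J-|J|Q}{1+2Q}\right)\quad\text{for all }J.
\end{equation}
\end{theorem}
\begin{IEEEproof}
If $R_0=0$, we take $Q=0$, which preserves \eqref{eqn:inner}, and set $v_i=0$
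and $\tau_i=0$. Since $\mathcal{C}$ is closed, we may shrink $\mathbf{r}$ by a
factor close to one. Every inequality in \eqref{eqn:bc} and
\eqref{eqn:inner} with a nonzero left side is then strict. All codebooks below
are drawn independently. By the union bound, we may analyze each decoder with
the true values in place of the earlier estimates.

\underline{MAC phase:}
Write $W_{12}=(K_1,E_1)$ and $W_{21}=(K_2,E_2)$, where $K_1,K_2$ have rate
$R_0$. Then $A_i=(W_{i\rl},E_i)$ has rate $a_i$. Source $\sou_i$ sends
\[
X_i=u_i(A_i)+v_i(K_i),
\]
where $u_i$ is a Gaussian code of power $P_i-Q$ and $v_i$ is the torus code.
By Lemma~\ref{lem:torus}(a), $V_1+V_2+Z$ has power $1+2Q$. Treating it as
noise, the relay decodes $A_1,A_2$ by Lemma~\ref{lem:gauss}. It subtracts
their codewords and applies Lemma~\ref{lem:torus}(c). It now has both private
messages and
\[
W_0=\big(\tau_1(K_1)+\tau_2(K_2),\,E_1,\,E_2\big).
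\]

\underline{BC phase:}
The relay has an independent $\mathcal{N}(0,I)$ codeword for each possible
value of $W_0$, and sends the one for the decoded value. Given the labels and
$W_{21}$, at most $2^{nR_{12}}$ values of $W_0$ can occur. Applying
Lemma~\ref{lem:gauss} to these codewords alone, $\sou_2$ decodes $W_0$. This
gives $E_1$ and $\tau_1(K_1)$, and hence $W_{12}$ by
Lemma~\ref{lem:torus}(b). Source $\sou_1$ obtains $W_{21}$ in the same way.

To meet the power constraints, multiply all codebook powers by a factor just
below one, so that the strict inequalities still hold. Each transmitted word
then meets its constraint w.h.p., and a word that does not is replaced by
zero. The error probability averaged over the codes tends to zero, so it does
for some sequence of fixed codes.
\end{IEEEproof}

\subsection{The EER-BR Region}

The theorem of \cite{Ho} is stated for a specific region $\Reer$. In the
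coordinates \eqref{eqn:coords}, $\Reer$ consists of the tuples that satisfy
\eqref{eqn:bc} and, for some $\alpha\in[0,1]$,
\begin{equation}\label{eqn:eer}
R_0=\alpha D(P_1),\qquad a_J\leq C(P_J)-\alpha\Gamma(J)\quad\text{for all }J.
\end{equation}
Here $\Gamma(\{1\})=C(P_1)$,
$\Gamma(\{2\})=C(2P_1)+C(P_2)-C(P_1+P_2)$ and $\Gamma(\{1,2\})=C(2P_1)$. Note
that $\Gamma(J)\leq C(2P_1)$ for all $J$.

All of $\Reer$ is achieved by time sharing the MAC phases with $Q=P_1$ and
$Q=0$. This is the EER-BR scheme with the torus code in place of the lattice
code. Indeed, put $c=C(P_1+P_2)-C(2P_1)$. By \eqref{eqn:inner}, a fraction
$\alpha$ of the symbols with $Q=P_1$ carries $K_1,K_2$ and a part of $A_2$ of
rate $\min\{a_2,\alpha c\}$. The bounds on $a_J$ in \eqref{eqn:eer} read
\[
a_1\leq(1-\alpha)C(P_1),\qquad
a_J-\alpha c\leq(1-\alpha)C(P_J)\quad\text{if }2\in J.
\]
Hence the remaining rates $(a_1,(a_2-\alpha c)^+)$ fit into the other symbols
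with $Q=0$. The BC phase is unchanged.

\subsection{Near Optimality}

We now obtain the main result from \eqref{eqn:identity}.

\begin{theorem}\label{thm:main}
Let $(R_{12},R_{21},R_{1\rl},R_{2\rl})\in\mathcal{C}$, and let
\[
\mathbf{r}'=\big((R_{12}-\tfrac12)^+,\ (R_{21}-\tfrac12)^+,\
R_{1\rl}',\ R_{2\rl}'\big)
\]
for any $0\leq R_{i\rl}'\leq R_{i\rl}$. Then (i) the superposition scheme
achieves $\mathbf{r}'$ without time sharing, and (ii)
$\mathbf{r}'\in\Reer$.
\end{theorem}
\begin{IEEEproof}
Let $R_0',a_1',a_2'$ be the coordinates \eqref{eqn:coords} of $\mathbf{r}'$.
The map $x\mapsto(x-\frac12)^+$ preserves order and does not increase
differences, so $a_i'\leq a_i$. By Theorem~\ref{thm:outer}, $\mathbf{r}'$
satisfies \eqref{eqn:bc}, and
\[
R_0'=(R_0-\tfrac12)^+,\qquad a_J'\leq C(P_J)-R_0,\qquad R_0\leq C(P_1).
\]

(i) Choose $Q$ with $C(2Q)=R_0$. Then $2Q\leq P_1$, and $D(Q)=R_0'$ by
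\eqref{eqn:identity}. Since $|J|\leq2$,
\[
C\left(\frac{P_J-|J|Q}{1+2Q}\right)
\geq\frac12\log\frac{1+P_J}{1+2Q}=C(P_J)-R_0\geq a_J'.
\]
So Theorem~\ref{thm:super} applies.

(ii) If $R_0'=0$, then \eqref{eqn:eer} holds with $\alpha=0$. Otherwise
$0<R_0'=R_0-\frac12\leq C(2P_1)-\frac12=D(P_1)$, so
$\alpha=R_0'/D(P_1)$ lies in $(0,1]$. Then \eqref{eqn:eer} holds because
$\alpha\Gamma(J)\leq\alpha C(2P_1)=R_0'+\alpha/2\leq R_0$.
\end{IEEEproof}

\begin{remark}
The main theorem of \cite{Ho} is part (ii) with
$R_{i\rl}'=(R_{i\rl}-\frac12)^+$. It is written there without positive parts,
which are needed when a rate is below half a bit. The choice
$R_{i\rl}'=R_{i\rl}$ shows that the private rates need not be reduced.
\end{remark}

\begin{remark}
Part (i) alone determines the capacity region to within half a bit, and makes
no use of $\Reer$. Both parts hold for every tuple in the outer bound
\eqref{eqn:bc}--\eqref{eqn:outer}, since the proof uses no other property of
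$\mathcal{C}$.
\end{remark}

\section{Conclusion}

We have given an elementary proof of the half-bit theorem of \cite{Ho} for the
two-phase Gaussian two-way relay channel with private messages. The outer
bound is the MAC converse applied to a relay that simulates a source. The
inner bound needs only Markov's inequality, union bounds and the ratio of the
volumes of two balls. The half bit is the difference between the rate of the
torus code and the cost of its interference, and it can be charged to the
exchange rates alone.

\appendices

\section{Proof for Theorem~\ref{thm:outer}}\label{app:outer}

We use the converse for the Gaussian MAC \cite[Ch.~15]{Cover}: if independent
uniform messages of rates $b_1,b_2$ are sent over \eqref{eqn:mac} under the
power constraints $P_1,P_2$ and are decoded with vanishing average error
probability, then $b_J\leq C(P_J)$ for all $J$. With one sender silent, this is
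the converse for the point-to-point channel.

Take a code for the two-phase protocol, and consider a receiver that knows
$Y_\rl$ and $W_{21}$. It runs the relay's decoder to estimate
$W_{1\rl},W_{2\rl}$. It runs the relay's encoder and draws its own copy of
$Z_2$ to simulate $Y_2$. It then runs the decoder of $\sou_2$, using $W_{21}$
and the estimate of $W_{2\rl}$. Whenever the simulated protocol makes no
error, this receiver recovers $W_{12},W_{1\rl},W_{2\rl}$. Fix $W_{21}$ and the
simulated noise at values for which its conditional error probability is at
most $P_{\mathrm e}$. The result is a MAC code with rates
$(R_{1\rl}+R_{12},R_{2\rl})$, so
\[
R_{1\rl}+R_{12}\leq C(P_1),\qquad
R_{1\rl}+R_{2\rl}+R_{12}\leq C(P_1+P_2).
\]
These bounds and their counterparts with the sources interchanged give
\eqref{eqn:outer}, because
$R_0+a_1+a_2=R_{1\rl}+R_{2\rl}+\max\{R_{12},R_{21}\}$.

Next, in the original code, fix $W_{21},W_{1\rl},W_{2\rl}$ and $Z$ at values
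for which the conditional error probability is at most $P_{\mathrm e}$. Then
$W_{12}\mapsto\sqrt{P_{\rl2}}X_\rl$ is a point-to-point code with power
constraint $P_{\rl2}$, so $R_{12}\leq C(P_{\rl2})$. Interchanging the sources
completes \eqref{eqn:bc}.

\section{Proof for Lemma~\ref{lem:gauss}}\label{app:gauss}

Let $\phi_s$ be the density of $\mathcal{N}(0,sI)$ and let $Y$ be the received
vector. We consider only sets $J$ with $a_J>0$, since a sender of rate zero
has one message. Choose $\epsilon>0$ with $a_J+\epsilon<C(p_J/\sigma^2)$ for
these sets. The decoder looks for the unique message pair whose codewords
$u_1,u_2$ satisfy, for each such $J$,
\begin{equation}\label{eqn:test}
\frac{\phi_{\sigma^2}(Y-u_1-u_2)}
{\phi_{\sigma^2+p_J}\big(Y-\sum_{i\notin J}u_i\big)}
\geq2^{n(a_J+\epsilon)}.
\end{equation}

For the transmitted pair, the two arguments have powers $\sigma^2$ and
$\sigma^2+p_J$. So $\frac1n\log$ of the ratio tends to $C(p_J/\sigma^2)$ in
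probability, and this pair passes w.h.p.

Now take a pair that is wrong exactly in the positions $J$. Its codewords
$u_i$, $i\in J$, are independent of $Y$ and of its other codeword, if any.
Averaging the numerator over them gives the denominator, since variances add
under Gaussian convolution. The ratio therefore has mean one, and by Markov's
inequality \eqref{eqn:test} holds with probability at most
$2^{-n(a_J+\epsilon)}$. There are at most $2^{na_J}$ such pairs, so some wrong
pair passes with probability at most $3\cdot2^{-n\epsilon}$.

\section{Proof for Lemma~\ref{lem:torus}}\label{app:torus}

Put $\gamma=2Q/(1+2Q)$, so that $D(Q)=\frac12\log(Q/\gamma)$. Choose
$\nu>\gamma$ and $\rho$ with
\[
R_0<\rho<\tfrac12\log(Q/\nu).
\]
Let $B$ and $B'\subset B$ be the centered balls of radii $\sqrt{nQ}$ and
$\sqrt{n\nu}$. We identify them with their images in the torus
$\mathbb{T}=\mathbb{R}^n/L\mathbb{Z}^n$, where $L=3\sqrt{nQ}$. If $B$ fills a
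fraction $\beta$ of $\mathbb{T}$, then $B'$ fills a fraction
$\beta(\nu/Q)^{n/2}$. Let $M=\lceil2^{n\rho}/\beta\rceil$, so that
$2^{n\rho}\leq M\beta\leq2\cdot2^{n\rho}$.

\underline{Construction and (a):}
Draw $G,\Theta_1,\Theta_2$ uniformly from $\mathbb{T}$ and $T_1,T_2$ uniformly
from $\{1,\dots,M\}$, all independently. Put $V_i=T_iG+\Theta_i$, and
{\em condition on the event $V_1,V_2\in B$}. The conditioned law has two
descriptions.
\begin{enumerate}
\item $G,T_1,T_2,V_1,V_2$ are independent, $G$ is uniform on $\mathbb{T}$, and
$V_1,V_2$ are uniform on $B$. Indeed, the shifts $\Theta_i$ make these five
variables independent and uniform before the conditioning, which only
restricts each $V_i$ to $B$.
\item Let $\mathcal{T}_i=\{t\in\{1,\dots,M\}:tG+\Theta_i\in B\}$. By Bayes'
rule, $(G,\Theta_1,\Theta_2)$ has density
$|\mathcal{T}_1||\mathcal{T}_2|/(M\beta)^2$ with respect to the uniform law.
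Given this triple, $T_1,T_2$ are independent and uniform on
$\mathcal{T}_1,\mathcal{T}_2$.
\end{enumerate}
To build the code, draw $(G,\Theta_1,\Theta_2)$ from the conditioned law.
Give each message $k$ of sender $i$ an independent uniform label
$\tau_i(k)\in\mathcal{T}_i$, and let $v_i(k)$ be the point
$\tau_i(k)G+\Theta_i$ of $B\subset\mathbb{R}^n$. By the second description, we
may take $T_i=\tau_i(k_i)$ and $V_i=v_i(k_i)$. The first description then
gives (a).

\underline{Proof of (b):}
Under the uniform law, $|\mathcal{T}_2|$ has mean $M\beta$. The density above
therefore gives $\mathbb{E}[1/|\mathcal{T}_1|]\leq1/(M\beta)$. So another
message of sender~1 has the label $T_1$ with probability at most
$2^{nR_0}/(M\beta)\leq2^{-n(\rho-R_0)}$. The same bound holds for sender~2.

\underline{Proof of (c):}
Let $Y=V_1+V_2+Z\in\mathbb{R}^n$. The vector
\[
F=\gamma Y-V_1-V_2=\gamma Z-(1-\gamma)(V_1+V_2)
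\]
has power $\gamma^2+2Q(1-\gamma)^2=\gamma<\nu$, so $F\in B'$ w.h.p. The decoder
looks for the unique $s\in\{1,\dots,2M\}$ for which the point
\[
\gamma Y-\Theta_1-\Theta_2-sG=F+(T_1+T_2-s)G
\]
of $\mathbb{T}$ lies in $B'$. The value $s=T_1+T_2$ passes w.h.p. Given
$(T_1,T_2,F)$, the point $G$ is uniform on $\mathbb{T}$ by the first
description, and hence so is every nonzero integer multiple of $G$. Each other
value of $s$ thus passes with probability $\beta(\nu/Q)^{n/2}$. The
probability that one of them passes is at most
\[
2M\beta(\nu/Q)^{n/2}\leq4\cdot2^{n\rho}(\nu/Q)^{n/2},
\]
which tends to zero by the choice of $\rho$.

\end{document}
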